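# Poisson Approximation of Multi-Bin Hashes over the Hypergrid

Claude

*Autonomous unpublished manuscript*

## Abstract

Maity, Mazumdar and Pal (2018) approximate sums over $\mathbb F_q^n$ by optimizing over many bins of a random affine hash at once. Their feasible set is $\{\sigma: A\sigma+b\in S^m\}$, where $S$ consists of the first $r$ field elements in an arbitrary ordering. Their analysis uses only its pairwise independence. We ask how random this set really is, and whether the ordering matters.

Both answers depend on one number, the probability $\kappa$ that $s_1+s_2-s_3\notin S$ for random $s_1,s_2,s_3\in S$. Let $q$ be odd and $q/4\le r\le q/2$. On every set in which at most $c\kappa m$ points are expected to be feasible, the feasible points are within total variation distance $Ce^{-c\kappa m}$ of a fully independent sample. The constants do not depend on $q$, $n$ or $S$. Conversely, $\kappa m\to\infty$ is necessary. Over prime fields of size at least 5, every ordering has $\kappa\ge1/4$. In characteristic two the theorem holds for $m\ge3\log_2q$ and can fail for $m=\frac12\log_2q$. As a consequence, we obtain the distribution of the optimization oracle's answer for every weight function.

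## 1 Introduction

Partition functions, permanents and model counts are all instances of *discrete integration*, the evaluation of
$$Z=\sum_{\sigma\in\Omega}w(\sigma)$$
for a nonnegative function $w$ on an exponentially large set $\Omega$. The `WISH` algorithm of Ermon et al. [5] estimates $Z$ with a MAX-oracle, which maximizes $w$ over one bin of a random affine hash. For $\Omega=\mathbb F_q^n$, the `MB-WISH` algorithm of Maity, Mazumdar and Pal [11] maximizes instead over the *multi-bin cell*
$$X=\{\sigma\in\mathbb F_q^n:\ A\sigma+b\in S^m\}.\tag{1}$$
Here $A\in\mathbb F_q^{m\times n}$ and $b\in\mathbb F_q^m$ are uniformly random, and $S$ is the set of the first $r$ elements in a fixed ordering of $\mathbb F_q$. Each row keeps a fraction $\rho=r/q$ of the configurations, and the approximation factor improves from $q^2$ to $(q/r)^2$.

In [11] the extra bins serve to adjust the sampling rate, and the ordering plays no role. We show that they also change the nature of the sample. A single bin is an affine subspace, so three of its points force a fourth. With many bins this structure can disappear altogether, although the constraints keep their simple form.

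**Limits of the existing arguments.** Three lines of work are close to this question.

- (Limited independence). The cell is pairwise independent [11], but it is not 4-wise independent: the vertices of a parallelogram are positively correlated. So general results on highly independent hashing do not apply.

- (Linear hashing). Random linear maps have nearly ideal bin loads [3, 7], but they are far from fully random in other respects. Affine maps over $\mathbb F_2$ have logarithmic min-wise error [2], and one affine function modulo a prime can have super-polylogarithmic maximum load [1]. Doron et al. [4] bound the intersections of random linear codes with product sets, using the fact that such sets are far from closed under addition. Their constants grow rapidly with $q$, and they study the size of the intersection rather than its distribution.

- (Random lattices). The nearest precedent is the Poisson behavior of high dimensional random lattices, due to Rogers [14], Schmidt [15], Södergren [16] and Kim [8]. Klartag [9] recently proved it in total variation, for sets of volume proportional to the dimension. Schmidt's sieve can be carried over to (1) for fixed $q$, by summing over the $q^{k-1}$ affine combinations of $k$ independent points. That sum is too large when $q\ge2^m$. In this range the points of interest may even lie on one line, so that no three are independent.

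**Our contributions.** Let $Y$ contain each point of $\mathbb F_q^n$ independently with probability $p=\rho^m$. For $T\subseteq\mathbb F_q^n$, put
$$\lambda=p|T|,\qquad d(T)=d_{TV}(X\cap T,\ Y\cap T).$$
This distance compares the two random sets themselves, and not only their sizes. For independent uniform $s_1,s_2,s_3\in S$, put
$$\kappa=\Pr(s_1+s_2-s_3\notin S).$$
Then $\kappa=0$ exactly when $S$ is a coset of an additive subgroup.

For odd $q$ and $1/4\le\rho\le1/2$, we prove that $d(T)\le C\exp(50\lambda-c\kappa m)$ for every $T$, with absolute constants. We also prove a converse. Together they show that, as $m\to\infty$ with $q$ and $S$ varying arbitrarily in this range,
$$\sup_{n,\ T:\ \lambda\le1}d(T)\to0\qquad\text{if and only if}\qquad\kappa m\to\infty.\tag{2}$$

For prime $q\ge5$, every ordering has $\kappa\ge1/4$. The distance is then exponentially small in $m$ for $\lambda$ up to a constant multiple of $m$. This range is optimal up to the constant. For the natural ordering, so is the exponent.

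Over other fields the ordering matters. For $q=9$ and $r=3$, the set $S=\mathbb F_3$ has $\kappa=0$, while $S=\{0,1,z\}$ with $z\notin\mathbb F_3$ has $\kappa=4/9$. In characteristic two, we show that an additional condition $m=\Omega(\log q)$ is sufficient and cannot be dropped.

**Organization.** Section 2 outlines the method, and Section 3 proves the main theorem. Section 4 gives the lower bounds. Section 5 derives the distribution of the oracle's answer and a sharper analysis of `MB-WISH`. The bound on $\kappa$ for prime fields is in Appendix A.

## 2 Background and our techniques

Let $h:\mathbb F_q^n\to\mathbb F_q$ be a uniformly random affine function, that is, one row of the hash. Put $\pi(U)=\Pr(h(U)\subseteq S)$, and write $U+y$ for $U\cup\{y\}$. The rows are independent, so
$$\Pr(U\subseteq X)=\pi(U)^m.$$

Pairwise independence already gives $\pi(U)\approx\rho^{|U|}$ for most small sets $U\subseteq T$. This is true even for a single bin, so it cannot be enough. What we must exclude is *forcing*, meaning a point $y\notin U$ with $\pi(U+y)\approx\pi(U)$. We show that for a typical $U$, the ratio $\pi(U+y)/\pi(U)$ is at most about $\sqrt{1-\kappa}$ for every $y\in T\setminus U$. The $m$ rows reduce this to $e^{-\kappa m/2}$. A sieve in the manner of Schmidt [15, 8] then finishes the proof, with typical sets in place of linearly independent ones.

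To exclude forcing, we split the indicator of $S$ into its large and small Fourier coefficients. The large ones are handled by the fact that two lines meet in at most one point.

The small ones are the main difficulty. Correlations among four collinear points are not controlled by Fourier coefficients, because $S$ may have quadratic structure. We prove that in odd characteristic this happens for very few quadruples of any set $T$. The proof starts from the spectra of multiplicative derivatives, following Gowers [6]. It ends by counting additive quadruples on a paraboloid, a device from finite field restriction theory [12]. All losses are polynomial and independent of $q$.

We use the following notation. Fix a nontrivial additive character $\chi$ of $\mathbb F_q$, and let $\hat\varphi(\xi)=\mathbb E_z\varphi(z)\chi(-\xi z)$. Norms of functions are taken with respect to uniform probability measures. Write $\hat S$ for the transform of $1_S$, so that
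$$|\hat S|\le\rho,\qquad\sum|\hat S|^2=\rho,\qquad\sum|\hat S|^4=\rho^3(1-\kappa).\tag{3}$$
In particular, $1-\kappa\ge\rho$.

For $x\in\mathbb F_q^n$, write $\varphi_x$ for the random variable $\varphi(h(x))$, and put $\tilde x=(1,x)$. Viewing $h$ as a vector in $\mathbb F_q^{n+1}$, we have $h(x)=h\cdot\tilde x$.

Suppose $\varphi$ has mean zero and $\|\varphi\|_2\le1$. Pairwise independence makes the variables $\varphi_x$ orthogonal. So Bessel's inequality gives, for every function $G$ of $h$ and every $\delta>0$,
$$\#\{x:|\mathbb E[G\varphi_x]|\ge\delta\}\le\|G\|_2^2/\delta^2.\tag{4}$$
Taking $\varphi=1_S-\rho$ yields
$$\#\{y:|\pi(U+y)-\rho\pi(U)|\ge\delta\}\le\delta^{-2}.\tag{5}$$

## 3 The multi-bin cell and its analysis

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $S\subset\mathbb F_q$ have density $1/4\le\rho\le1/2$. Suppose that $q$ is odd, or that $m\ge3\log_2q$. Then for every $n$ and every $T\subseteq\mathbb F_q^n$,*
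$$d(T)\le C\exp(50\lambda-c\kappa m).$$

The choice $r=\lfloor(q-1)/2\rfloor$ of [11] meets the density condition for all $q>2$.

The proof takes five lemmas. Enlarging $T$, and $n$ if necessary, cannot decrease $d(T)$. At the cost of raising $\lambda$ by at most 2, we may therefore assume
$$N:=|T|\ge\rho^{-m}\ge2^m.$$
By increasing $C$, we may also assume that $m$ exceeds any given absolute constant.

Throughout this section, put
$$\epsilon=N^{-1/20},\qquad\Lambda=\{t:|\hat S(t)|>\epsilon\},$$
$$g(z)=\sum_{t\in\Lambda}\hat S(t)\chi(tz),\qquad u=1_S-g,\qquad f=1_S-\rho.$$
Then $0\in\Lambda$ and $\sum_\Lambda|\hat S|\le1/\epsilon$. The functions $f$ and $u$ are real and have mean zero, and
$$|f|\le1,\qquad\|u\|_2\le1,\qquad|u|\le2/\epsilon,\qquad|\hat u|\le\epsilon.$$

**Lemma 1.** *There is an absolute constant $0<\beta\le1/1000$ such that the following holds with $\eta=N^{-10\beta}$. For each $y\in T$, at most $2\eta N^2$ triples of distinct points $x_1,x_2,x_3\in T\setminus\{y\}$ satisfy $\|\psi\|_2\ge\eta$, where*
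$$\psi=\mathbb E[u_{x_1}f_{x_2}f_{x_3}\mid h(y)].$$

*Proof.* Call such triples bad. Note that $\epsilon\le\eta^2/8$.

*Step 1: reduction to a line.* The coefficient $\hat\psi(t)$ is the sum of $\hat u(\xi_1)\hat f(\xi_2)\hat f(\xi_3)$ over the solutions of $\sum\xi_i\tilde x_i=t\tilde y$.

Suppose the $x_i$ are affinely independent. Then the only solution is zero, or the solutions are $\xi=t\gamma$ for a fixed vector $\gamma$. Since $\hat f(0)=0$, Parseval's identity gives $\|\psi\|_2\le\epsilon$.

Suppose next that the $x_i$ lie on a line missing $y$. Then $t=0$, and the solutions are the multiples of one vector with no zero entry. Cauchy–Schwarz gives $|\psi|\le\epsilon$.

So every bad triple lies on a line through $y$. Lines containing at most $N^{1/3}$ points of $T\setminus\{y\}$ account for at most $N^{5/3}\le\eta N^2$ triples. If $q$ is even, then $q\le N^{1/3}$ and we are done.

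Let $q$ be odd. It suffices to show that a line with $M>N^{1/3}$ such points carries at most $\eta M^2$ bad triples. Suppose it carries more. Identify the line with $\mathbb F_q$ so that $y=0$, and call the set of its $M$ points $L\subseteq\mathbb F_q^*$. We write $F\lesssim F'$ for $F\le C\eta^{-C}F'$, where $C$ is absolute and does not depend on $\beta$.

*Step 2: derivatives.* Let $(\varphi_1,\varphi_2,\varphi_3)=(u,f,f)$, and define
$$\Phi_i(s,\xi)=\mathbb E_z\,\varphi_i(z+s)\varphi_i(z)\chi(-\xi z).$$
Then $|\Phi_i|\le1$, and Parseval's identity gives
$$\mathbb E_s\sum_\xi|\Phi_i(s,\xi)|^2\le1,\qquad\sum_\xi|\Phi_2(s,\xi)|^2\le1,\qquad\mathbb E_s|\Phi_1(s,0)|^2=\sum|\hat u|^4\le\epsilon^2.\tag{6}$$

We have $\psi(z)=\mathbb E_a\prod_i\varphi_i(ax_i+z)$. Expanding the square gives
$$\|\psi\|_2^2=\mathbb E_t\sum_{\xi\in R(x)}\prod_{i=1}^3\Phi_i(tx_i,\xi_i),\qquad R(x)=\Big\{\xi:\sum_i\xi_i(1,x_i)=0\Big\}.$$
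The space $R(x)$ is one-dimensional, and its nonzero vectors have no zero entry. Thus each map $(t,\xi)\mapsto(tx_i,\xi_i)$ is a bijection onto $\mathbb F_q^2$.

Let $\Sigma_i=\{(s,\xi):|\Phi_i(s,\xi)|\ge\eta^2/8\}$. The terms with $\xi=0$ contribute at most $\epsilon$. The terms with some $(tx_i,\xi_i)\notin\Sigma_i$ contribute at most $3\eta^2/8$, by Cauchy–Schwarz on the other two factors. So each bad triple has at least $\eta^2q/2$ pairs $(t,\xi)$ with
$$\xi\in R(x)\setminus\{0\},\qquad(tx_i,\xi_i)\in\Sigma_i\quad(i=1,2,3).\tag{7}$$

A *column* of $\Sigma_i$ is its set of points with a given first coordinate. By (6), the columns of $\Sigma_2=\Sigma_3$ have at most $64\eta^{-4}$ points. Hence at least $\eta^6q/128$ values of $t$ occur in (7).

Also $|\Sigma_1|\le64\eta^{-4}q$. Delete from $\Sigma_1$ every column with more than $D=2^{14}\eta^{-10}$ points. This removes at most $\eta^6q/256$ columns. Now all columns have at most $D$ points, and each bad triple still satisfies (7) for at least $\eta^6q/256$ values of $t$.

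*Step 3: additive energy.* Define
$$V_i(t)=\{(\xi,x\xi):\ x\in L,\ \xi\ne0,\ (tx,\xi)\in\Sigma_i\}.$$
A vector in this set determines its $x$ and $\xi$, and $|V_i(t)|\le DM$. For $t_0,t\in\mathbb F_q$ and $\mu\ne0$, put
$$B_i(\mu)=V_i(t_0)\cap\mu^{-1}V_i(t).$$
Each line through the origin meets $V_i(t)$ in at most $D$ points, so $\sum_\mu|B_i(\mu)|\le D^2M$.

Let $J(\mu)$ count the solutions of $v_1+v_2+v_3=0$ with $v_i\in B_i(\mu)$. If a bad triple satisfies (7) at both $t_0$ and $t$, the two vectors $\xi$ are proportional. The triple therefore yields such a solution for some $\mu$, and different triples yield different solutions. Hence
$$M^2\lesssim\mathbb E_{t_0,t}\sum_\mu J(\mu).$$

Let $\mathcal E(B)$ count the solutions of $v_1+v_4=v_2+v_3$ in $B$. Two applications of Cauchy–Schwarz, with $\mathcal E(B_2)\le|B_2|^3$, give
$$J\le\mathcal E(B_1)^{1/4}|B_2|^{3/4}|B_3|^{1/2}.$$
Summing over $\mu$ gives $\sum_\mu J(\mu)\lesssim M^{5/4}\max_\mu\mathcal E(B_1(\mu))^{1/4}$. By Jensen's inequality,
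$$M^3\lesssim\mathbb E_{t_0,t}\max_\mu\mathcal E(B_1(\mu)).\tag{8}$$

*Step 4: lifting to a paraboloid.* Let $P=|\Phi_1|^2$. This function is positive definite on $\mathbb F_q^2$. Indeed, the operators
$$F(z,z')\mapsto\chi(-\xi(z-z'))\,F(z+s,z'+s)$$
form a unitary representation of $\mathbb F_q^2$, and $P$ is its diagonal matrix coefficient at $F(z,z')=u(z)u(z')$. So $P=\sum_\omega\nu_\omega\omega$, where $\omega$ ranges over characters, $\nu_\omega\ge0$, and $\sum\nu_\omega=P(0,0)\le1$.

For a function $\phi$ on $V_1(t_0)$, consider
$$\mathcal N(\phi)=\sum_{v_1+v_4=v_2+v_3}\phi(v_1)\overline{\phi(v_2)\phi(v_3)}\phi(v_4).$$
This is a multiple of $\sum|\hat\phi|^4$, so it is convex. Take $\phi(\xi,x\xi)=P(tx,\mu\xi)$, which is nonnegative and is at least $\eta^4/64$ on $B_1(\mu)$. Expanding $P$ in characters and using convexity,
$$\mathcal E(B_1(\mu))\lesssim\mathcal N(\phi)\le\sum_{v_1+v_4=v_2+v_3}P\big(t(x_1-x_2-x_3+x_4),\,0\big),$$
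where $v_j=(\xi_j,x_j\xi_j)$ ranges over $V_1(t_0)$.

The right side does not depend on $\mu$. By (6), a term with $x_1+x_4\ne x_2+x_3$ has average at most $\epsilon^2$ over $t$. Put
$$W=\{(x,\xi):(\xi,x\xi)\in V_1(t_0)\},\qquad W^*=\{(x,\xi,x\xi):(x,\xi)\in W\}.$$
Then (8) implies
$$M^3\lesssim\mathbb E_{t_0}\mathcal E(W^*)+\epsilon^2M^3.\tag{9}$$

We also need to bound the number $H$ of ordered pairs in $W$ with equal $\xi$. Let $L_\xi=\{x:(x,\xi)\in W\}$. Expanding $P$ in characters and using Cauchy–Schwarz,
$$|L_\xi|^2\lesssim\Big(\sum_{x\in L_\xi}P(t_0x,\xi)\Big)^2\le\sum_{x,x'\in L_\xi}P(t_0(x-x'),0).$$
Each pair $(x,x')$ occurs for at most $D$ values of $\xi$. Summing over $\xi$ and using (6) gives
$$\mathbb E_{t_0}H\lesssim M+\epsilon^2M^2.\tag{10}$$

*Step 5: counting on the paraboloid.* An additive quadruple of $W^*$ is determined by three points $w_1,w_2,w_3\in W$. If $w_2-w_1=(a,a')$ and $w_3-w_1=(e,e')$, the last coordinate requires $ae'+a'e=0$. At most $2|W|(D|W|+H)$ triples have a zero among $a,a',e,e'$.

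In the remaining triples, the lines $w_1w_2$ and $w_1w_3$ have opposite nonzero slopes. *These lines are distinct because $q$ is odd.*

Call a line rich if it contains more than $|W|^{2/3}+1$ points of $W$. Given $w_1$ and one of $w_2,w_3$, the other line is determined. So at most $2|W|^{8/3}$ triples use a line that is not rich.

Counting pairs of points shows that $\sum_{\ell\text{ rich}}|\ell\cap W|\le|W|^{4/3}$. Two distinct lines determine $w_1$, so at most $|W|^{8/3}$ triples use two rich lines. Altogether,
$$\mathcal E(W^*)\le2|W|(D|W|+H)+3|W|^{8/3}.$$

Since $|W|\le DM$, (9) and (10) now give
$$1\lesssim\epsilon^2+M^{-1/3}\le2N^{-1/10}.$$
This is false when $\beta$ is a sufficiently small absolute constant and $N$ is large. ∎

The next lemma extends this control to products of any length.

**Lemma 2.** *Let $\delta=N^{-\beta}$, and let $G$ be any function of $h$ with $|G|\le1$. At most $\delta N^2$ triples $(z,x,y)\in T^3$ satisfy $|\mathbb E[Gf_zf_xu_y]|\ge\delta$.*

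*Proof.* Let $\mathcal Q$ be the set of $(x,y,x',y')\in T^4$ with $|\mathbb E[f_xu_yf_{x'}u_{y'}]|\ge\delta^2/2$. By Lemma 1, conditioning on $h(y')$, at most $2\delta^{10}N^3$ members of $\mathcal Q$ have four distinct entries.

If two entries coincide, apply (4) to one of the other two. The product of the remaining three factors has $L^2$ norm at most $2/\epsilon$. This gives at most $96\delta^{-4}\epsilon^{-2}N^2$ further members. Hence $|\mathcal Q|\le3\delta^{10}N^3$.

Let $\mathcal C$ be the set of triples in the statement, and let $\mathcal C_z$ be its set of pairs $(x,y)$ for a given $z$. With suitable coefficients $\theta_{x,y}$ of modulus one,
$$\delta|\mathcal C_z|\le\Big\|\sum_{(x,y)\in\mathcal C_z}\theta_{x,y}f_xu_y\Big\|_2.$$
Each summand has norm at most 1. Squaring shows that at least $\delta^2|\mathcal C_z|^2/2$ members of $\mathcal C_z\times\mathcal C_z$ lie in $\mathcal Q$.

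By (4), a pair $(x,y)$ belongs to $\mathcal C_z$ for at most $\delta^{-2}$ values of $z$. Therefore
$$\frac{\delta^2|\mathcal C|^2}{2N}\le\frac{\delta^2}2\sum_z|\mathcal C_z|^2\le\delta^{-2}|\mathcal Q|.$$
So $|\mathcal C|\le\sqrt6\,\delta^3N^2\le\delta N^2$. ∎

For the large Fourier coefficients we need a fact about lines.

**Lemma 3.** *Let $\phi:\mathbb F_q^{n+1}\to\mathbb C$ satisfy $\sum|\phi|^2\le1$, and let $0<\tau<1$. For all but $4\tau^{-8}$ directions, every affine line in that direction has a point whose removal leaves $\sum|\phi|^2\le\tau^2$ on the line.*

*Proof.* Call a point heavy if $|\phi|^2>\tau^4/2$ there. There are fewer than $2\tau^{-4}$ heavy points, and their pairs determine at most $2\tau^{-8}$ directions. In any other direction, each line has at most one heavy point.

Suppose that $j=\lceil2\tau^{-2}\rceil$ lines in distinct directions each carry mass greater than $\tau^2$ on points that are not heavy. Any two share at most one point. Their union therefore has mass greater than $j\tau^2-\binom j2\tau^4/2\ge1$, which is impossible. So fewer than $2\tau^{-2}$ further directions need to be excluded. ∎

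Put $\alpha=\beta/4$. Call a $k$-element set $U\subseteq T$ *regular* if
$$|\pi(U)/\rho^k-1|\le N^{-\alpha},\tag{11}$$
$$\pi(U+y)\le\rho^k\big(\sqrt{1-\kappa}+N^{-\alpha}\big)\quad\text{for all }y\in T\setminus U.\tag{12}$$

**Lemma 4.** *For $k\le\alpha m$, the fraction of $k$-element subsets of $T$ that are not regular is at most $N^{-\alpha}$.*

*Proof.* For $k\le1$, every set is regular by pairwise independence. Let $k\ge2$, and note that $2^k\le\rho^{-k}\le N^\alpha$. Draw $x_1,\dots,x_k$ independently and uniformly from $T$. Put $U=\{x_1,\dots,x_k\}$ and $G_j=\prod_{i\le j}1_S(h(x_i))$.

Apply (5) to each new point in turn. Except with probability $kN^{-1/2}$,
$$|\pi(U)-\rho^k|\le kN^{-1/4}.\tag{13}$$
For $y\in T\setminus U$, we have $\pi(U+y)=\mathbb E[G_ku_y]+\mathbb E[G_kg_y]$. We bound the two terms for all such $y$ at once.

*The first term.* Expand
$$G_k=\sum_{I\subseteq[k]}\rho^{k-|I|}\prod_{i\in I}f_{x_i}.$$
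The terms with $|I|\le1$ are orthogonal to $u_y$. For $|I|\ge2$, condition on all but two of the points indexed by $I$, and apply Lemma 2. Except with probability $2^kN^{-\beta}$, every $y\in T\setminus U$ satisfies
$$|\mathbb E[G_ku_y]|\le2^kN^{-\beta}.\tag{14}$$

*The second term.* Let $\tau=N^{-1/10}$. The Fourier transforms on $\mathbb F_q^{n+1}$ satisfy
$$\hat G_j(\omega)=\sum_\xi\hat S(\xi)\,\hat G_{j-1}(\omega-\xi\tilde x_j).$$
Distinct points $x$ give distinct directions $\tilde x$. So, except with probability $4k\tau^{-8}/N$, no $\tilde x_j$ is an exceptional direction for $\hat G_{j-1}$ in Lemma 3. By Cauchy–Schwarz, each sum above is then within $\tau$ of one of its terms. Iterating, for every $\omega$ there is $\xi\in\mathbb F_q^k$ with
$$|\hat G_k(\omega)|\le\mathbf 1\Big[\omega=\sum_i\xi_i\tilde x_i\Big]\prod_i|\hat S(\xi_i)|+k\tau.\tag{15}$$

At most $\tau^{-2}$ vectors $\xi$ have $\prod_i|\hat S(\xi_i)|>\tau$. Among these, take the ones with nonzero coordinate sum and rescale them to have sum 1. The resulting set $\Gamma$ does not depend on the $x_i$. Except with probability $\tau^{-4}/N$, the points $\sum_i\gamma_ix_i$ for $\gamma\in\Gamma$ are all distinct.

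A given $y\notin U$ then equals $\sum_i\gamma_ix_i$ for at most one $\gamma\in\Gamma$, and this $\gamma$ has at least two nonzero entries. If there is none, let $\gamma$ be any vector with two nonzero entries. In either case (15) gives
$$|\hat G_k(t\tilde y)|\le\prod_i|\hat S(t\gamma_i)|+(k+1)\tau\qquad\text{for all }t.$$
For $t=0$ this uses only $|\hat S|\le\hat S(0)$. By Hölder's inequality and (3),
$$|\mathbb E[G_kg_y]|\le\rho^{k-2}\sum|\hat S|^3+\frac{(k+1)\tau}\epsilon\le\rho^k\sqrt{1-\kappa}+(k+1)N^{-1/20}.\tag{16}$$

The error terms in (13), (14) and (16) total at most $N^{-2\alpha}\le\rho^kN^{-\alpha}$. The exceptional probabilities also total at most $N^{-2\alpha}$. The $x_i$ are distinct with probability at least $1/2$, and conditioning on this proves the lemma. ∎

The last lemma is the sieve. Let $\mathcal G$ be a nonempty family of subsets of $T$ that is closed under taking subsets. For a random subset $X$ of $T$, put
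$$\Delta(X)=\sum_{W\in\mathcal G}3^{|W|}\sum_{y:\ W+y\notin\mathcal G}\Pr(W+y\subseteq X).$$

**Lemma 5.** *Any two random subsets $X,Y$ of $T$ satisfy*
$$d_{TV}(X,Y)\le\Delta(X)+\Delta(Y)+\frac12\sum_{V\in\mathcal G}2^{|V|}\big|\Pr(V\subseteq X)-\Pr(V\subseteq Y)\big|.$$

*Proof.* Let $\mu_X(V)=\Pr(V\subseteq X,\ X\in\mathcal G)$. For $U\in\mathcal G$, Möbius inversion gives $\Pr(X=U)=\sum_{V\supseteq U}(-1)^{|V\setminus U|}\mu_X(V)$. Hence
$$\sum_{U\in\mathcal G}|\Pr(X=U)-\Pr(Y=U)|\le\sum_{V\in\mathcal G}2^{|V|}|\mu_X(V)-\mu_Y(V)|.$$

Suppose $V\in\mathcal G$, $V\subseteq X$ and $X\notin\mathcal G$. Adding points of $X$ to $V$ one at a time produces $W\in\mathcal G$ and $y$ with $V\subseteq W$, $W+y\subseteq X$ and $W+y\notin\mathcal G$. Since $\sum_{V\subseteq W}2^{|V|}=3^{|W|}$,
$$\sum_{V\in\mathcal G}2^{|V|}\big(\Pr(V\subseteq X)-\mu_X(V)\big)\le\Delta(X).$$
The term $V=\emptyset$ also shows that $\Pr(X\notin\mathcal G)\le\Delta(X)$. The same bounds hold for $Y$, and adding them proves the claim. ∎

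*Proof of Theorem 1.* Apply Lemma 5 to the restrictions of $X$ and $Y$ to $T$. Let $K=\lfloor\alpha m\rfloor$, and let $\mathcal G$ consist of the sets of size at most $K$ all of whose subsets are regular.

By (11), each $V\in\mathcal G$ has $|\pi(V)^m-p^{|V|}|\le2mN^{-\alpha}p^{|V|}$. So the last term in Lemma 5 is at most $mN^{-\alpha}e^{2\lambda}$.

For $k\le K$, Lemma 4 shows that at most a fraction $2^kN^{-\alpha}$ of the $k$-element sets lie outside $\mathcal G$. Treating $|W|<K$ and $|W|=K$ separately,
$$\Delta(Y)\le2\lambda e^{6\lambda}N^{-\alpha}+\lambda\frac{(3\lambda)^K}{K!}\le2\lambda e^{6\lambda}N^{-\alpha}+\lambda e^{9\lambda-K}.$$

To bound $\Delta(X)$, fix $W\in\mathcal G$ of size $k$. Classify the points $y\in T\setminus W$ by $e_y=\pi(W+y)-\rho\pi(W)$.

- If $e_y<N^{-1/4}$, then $\pi(W+y)^m\le2p^{k+1}$. Over all $W$, these terms contribute at most $2\Delta(Y)$.

- If $N^{-1/4}\le e_y<\rho^{k+1}/20$, then $\pi(W+y)\le1.1\rho^{k+1}$. By (5) there are at most $\sqrt N$ such points. Since $N\ge2^m$, their values of $\pi(W+y)^m$ sum to at most $p^k\lambda(0.8)^m$.

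- If $e_y\ge\rho^{k+1}/20$, then (12) gives $\pi(W+y)^m\le2p^ke^{-\kappa m/2}$. By (5) and $\rho\ge1/4$, there are at most $6400\cdot16^k$ such points.

Summing over $W$ gives
$$\Delta(X)\le2\Delta(Y)+\lambda e^{3\lambda}(0.8)^m+12800\,e^{48\lambda-\kappa m/2}.$$
Since $N\ge2^m$ and $\kappa\le1$, every term is at most $Ce^{50\lambda-c\kappa m}$. ∎

**Unconstrained optimization oracle.** For $m\le n$, the feasible set of `Unconstrained MB-WISH` [11] is distributed as $X$ conditioned on $A$ having full rank. So Theorem 1 holds for it with an additional error of at most $q^{m-n}$.

## 4 Lower bounds

**Theorem 2.** *Let $\rho\le1/2$.*

*(a) If $\kappa\le1/3$ and $m$ exceeds an absolute constant, then there are $n$ and $T$ with $\lambda\le1$ and $d(T)\ge2^{-16}e^{-5\kappa m}$.*

*(b) Fix $\eta>0$, and let $m\to\infty$ with $\log q=o(m)$. For any choice of $S$, there are sets $T$ with $\lambda\sim(1+\eta)m$ and $d(T)\to1$.*

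*(c) For $q=4^m$ and $m\to\infty$, there are $S,T\subset\mathbb F_q$ with $\rho\to1/2$, $\kappa\to1/2$, $\lambda\to1$ and $d(T)\ge1/(6e)-o(1)$.*

Part (a) and Theorem 1 together prove (2).

*Proof.* (a) Put $\vartheta=(1-\kappa)^m$, so that $\vartheta\ge(4/3)^mp$. In a vector space over $\mathbb F_q$ of large dimension, let $T_0$ be a union of cosets of an additive subgroup that form an arithmetic progression. Then $|T_0+T_0|\le2|T_0|$, and $|T_0|$ can be prescribed to within a factor of 2.

Choose $T_0$ so that $T=T_0\times T_0$ has $\vartheta/8\le\lambda\le\vartheta/2$. Then $N=|T|\ge256$ for large $m$.

By Cauchy–Schwarz, at least $N^4/|T+T|\ge N^3/4$ ordered triples in $T$ have $x_1+x_2-x_3\in T$. A line meets $T$ in at most $\sqrt N$ points, so at most $2N^{5/2}\le N^3/8$ triples are affinely dependent. Thus at least $N^3/48$ independent three-element sets $U$ complete to a parallelogram in $T$.

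Given $U\subseteq X$, the fourth vertex lies in $X$ with probability $\vartheta$. Hence
$$\Pr(X\cap T=U)\le p^3(1-\vartheta),\qquad\Pr(Y\cap T=U)\ge p^3(1-\lambda).$$
Summing over $U$ gives $d(T)\ge\lambda^3\vartheta/96\ge2^{-16}\vartheta^4$. Finally, $(1-\kappa)^4\ge e^{-5\kappa}$ for $\kappa\le1/3$.

(b) Let $N=\lceil(1+\eta)m/p\rceil$, and take $T$ of size $N$ in the least possible dimension $n$. Then $X$ has at most $q^{m(n+1)}\le(q^2N)^m$ possible values.

With probability tending to 1, $Y\cap T$ has at least $(1+\eta/2)m$ points. Each such outcome has probability at most $p^{(1+\eta/2)m}$. So $Y\cap T$ is a possible value of $X\cap T$ with probability at most
$$o(1)+(q^2\lambda p^{\eta/2})^m=o(1).$$

(c) Put $Q=2^m$, $T=\mathbb F_Q$ and
$$S=\{z\in\mathbb F_q:\operatorname{Tr}_{\mathbb F_Q/\mathbb F_2}(z^{Q+1})=0\}.$$
Then $|S|=1+(Q+1)(Q/2-1)$, so $\rho=(1-1/Q)/2$ and $\lambda\to1$.

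The quadratic form defining $S$ has the nondegenerate polar form $\operatorname{Tr}_{\mathbb F_q/\mathbb F_2}(z^Qz')$. Hence $|\hat S(t)|=1/(2Q)$ for $t\ne0$, and (3) gives $\kappa\to1/2$.

For $x\in\mathbb F_Q$ and $a,b\in\mathbb F_q$,
$$(ax+b)^{Q+1}=a^{Q+1}x^2+(ab^Q+a^Qb)x+b^{Q+1}.$$
This is an $\mathbb F_2$-affine function of $x$. So $X\cap T$ is empty or an affine $\mathbb F_2$-subspace, and it never has exactly three points. The set $Y\cap T$ has three points with probability tending to $1/(6e)$. ∎

## 5 The distribution of the oracle's answer

List the configurations as $\sigma_1,\sigma_2,\dots$ in order of nonincreasing weight. Let $R(X)$ be the first index $j$ with $\sigma_j\in X$. The MAX-oracle returns $w(\sigma_{R(X)})$. If $X$ is empty, we set $R(X)=\infty$ and the oracle returns 0. For the independent sample, $\Pr(R(Y)>j)=(1-p)^j$ for all $j\le q^n$.

We recall `MB-WISH`. Put $t=q/r$ and $n'=\lceil n\log_tq\rceil$. For $1\le i\le n'$, let $M_i$ be the median of $\ell$ oracle answers with $m=i$. The output is
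$$\hat Z=w_{\max}+\sum_{i=1}^{n'}(t^i-t^{i-1})M_i.$$

**Theorem 3.** *There are absolute constants $c',C'>0$ such that the following hold for every weight function.*

*(a) Under the hypotheses of Theorem 1, $d_{TV}(R(X),R(Y))\le C'e^{-c'\kappa m}$.*

*(b) Let $q\ge5$ be prime, $r=(q-1)/2$, $0<\varepsilon\le1/4$ and $\ell\ge C'\varepsilon^{-2}\ln(2n'/\delta)$. With probability at least $1-\delta$,*
$$\frac Z{(1+\varepsilon)\,t\ln2}-\varepsilon^{-C'}w_{\max}\ \le\ \hat Z\ \le\ \frac Z{(1-\varepsilon)\ln2}+\varepsilon^{-C'}w_{\max}.$$

*Proof.* (a) Apply Theorem 1 to the set $T$ of the first $\min\{q^n,\lceil c\kappa m/(100p)\rceil\}$ configurations. It gives $d(T)=O(e^{-c\kappa m/2})$. Either $T=\Omega$, or $Y$ misses $T$ with probability at most $e^{-c\kappa m/100}$. An optimal coupling of $X\cap T$ and $Y\cap T$ now proves the claim.

(b) Here $\kappa\ge1/4$. Choose $i_0=O(\ln(1/\varepsilon))$ so that, for $m=i>i_0$, both $t^{-i}$ and the error in (a) are small multiples of $\varepsilon$. Let $N(v)=|\{\sigma:w(\sigma)\ge v\}|$.

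At each level $i>i_0$, apply Hoeffding's inequality at the two ranks $(1\pm\varepsilon)t^i\ln2$. With probability at least $1-\delta$, for all these levels and all $v>0$,
$$N(v)\ge(1+\varepsilon)t^i\ln2\ \Rightarrow\ M_i\ge v,\qquad N(v)\le(1-\varepsilon)t^i\ln2\ \Rightarrow\ M_i<v.$$

Put $\hat N(v)=1+\sum_i(t^i-t^{i-1})\mathbf 1[M_i\ge v]$. Since $t^{n'+1}\ln2>q^n$, no level beyond $n'$ could meet the first condition. Telescoping gives
$$\frac{N(v)}{(1+\varepsilon)t\ln2}-t^{i_0}\le\hat N(v)\le\frac{N(v)}{(1-\varepsilon)\ln2}+t^{i_0}.$$
Integrating over $0<v\le w_{\max}$ completes the proof. ∎

For example, suppose $q$ is a large prime, $\varepsilon$ is small and $w_{\max}/Z\to0$. Then $\hat Z/Z$ lies between about $0.72$ and $1.45$. The analysis in [11] places it between about $1/4$ and $4$.

## 6 Conclusion

In odd characteristic, a multi-bin affine hash acts as a fully independent sampler exactly when its bins are far enough from an additive coset, in the sense that $\kappa m\to\infty$. Over prime fields of size at least 5 this holds for every ordering, uniformly in the field size.

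Our constants are far from optimal, so the bounds are informative only for large $m$. For prime $q$ with $\log q=o(m)$, the largest admissible $\lambda$ lies between $cm$ and $(1+o(1))m$, and we have not determined the exact constant. The proof also relies on independent rows. Whether the same law holds for the Toeplitz hashes discussed in [11] remains open.

## Appendix A: Prime fields

Intervals are known to maximize additive energy in prime fields [10]. We include a short derivation of the case we use.

**Proposition 1.** *If $q$ is prime and $2\le r\le q/2$, then $\kappa\ge(1-r^{-2})/3\ge1/4$. The first inequality is an equality for $S=\{0,\dots,r-1\}$.*

*Proof.* Let $a_z$ count the representations of $z$ as a sum of an ordered pair of elements of $S$. Pollard's theorem [13] states that, for $1\le j\le r$,
$$\sum_z\min(j,a_z)\ge j\min(q,\,2r-j).$$
Here the right side is $j(2r-j)$, and the interval attains it.

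Sum over $1\le j<r$, using $\sum_za_z=r^2$ and the identity $\sum_{j=1}^{r-1}\min(j,a)=ar-a(a+1)/2$ for $0\le a\le r$. This gives
$$r^3(1-\kappa)=\sum_za_z^2\le\frac{2r^3+r}3,$$
with equality for the interval. ∎

In particular, the natural ordering has $1/4\le\kappa<1/3$, so both Theorem 1 and Theorem 2(a) apply to it.
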